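\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\title{Wasserstein Distributionally Robust Control from\\ High-Frequency Data:
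Admissible Orders, Limits, and Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a noise path of length $T$ on a finer grid produces more increments,
but the drift and the jump law remain uncertain. We determine which Wasserstein
ambiguity sets work in this regime. The noise is an unknown $\ell$-dimensional
L\'evy process with a moment bound. A Wasserstein set of order $r$ can contain
the true increment law with prescribed confidence and give consistent robust
values, uniformly in the time step, if and only if
$\max\{1,2\ell/(\ell+2)\}<r\le2$ and its mean is constrained separately. In all
other cases, including every ordinary Wasserstein ball, containment drives the
value of a nondegenerate system to the trivial worst-case bound. For admissible
orders, the sampled values converge to the unique solution of a nonlocal Isaacs
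equation, in which the adversary selects a L\'evy triplet from a transport ball
around the observed one. We give a scalar dual formula for this selection and a
cost certificate for the robust feedback. For $\ell>2r$ and a sufficiently
large discount rate, the certificate exceeds the optimal cost by
$O(T^{-1/\ell})$. No confidence set of any shape achieves a better order
uniformly over Lipschitz costs.
\end{abstract}

\section{Introduction}

A Wasserstein ambiguity set is meant to be large enough to contain the true
disturbance law, and small enough to leave an informative value
\cite{EK,Yang}. We ask whether both requirements can be met in continuous time,
when the data come from a record of fixed duration.

Gim, Yang, and Kim \cite{GYK} prove that sampled Wasserstein robust control has
a deterministic differential game as its fluid limit. They then calibrate the
radius from $N$ samples. If those samples are collected at the control step
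$\Delta$, they span a time $T=N\Delta$. For fixed $T$, the calibrated radius
tends to zero with $\Delta$, and the ambiguity disappears together with the
noise. We therefore consider noise that persists in the limit,
\begin{equation}\label{eq:sde}
 \dd X_t=b(X_t,u_t)\dd t+\sigma(X_{t-},u_t)\dd Z_t ,
\end{equation}
where $Z$ is an unknown L\'evy process in $\R^\ell$. We let $\Delta\downarrow0$
and $N=T/\Delta\to\infty$ together.

Our main result is the \emph{characterization of admissible orders}
(Theorems~\ref{thm:yes} and~\ref{thm:no}, Corollary~\ref{cor:iff}). A
Wasserstein confidence set of order $r$ can give consistent values uniformly in
$\Delta$ exactly when it has a separate constraint on the mean and
\begin{equation}\label{eq:window}
 r_\ell<r\le2,\qquad r_\ell:=\max\Bigl\{1,\frac{2\ell}{\ell+2}\Bigr\}.
\end{equation}
Thus $r=1$ is never admissible, and $r=2$ is the only order admissible in all
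dimensions. The necessity holds for arbitrary data-dependent radii, and for any
estimator of the center whose first two moments have the natural size. Within
\eqref{eq:window}, we obtain a certificate for a state feedback. For $\ell>2r$
its rate is optimal among all confidence sets (Theorem~\ref{thm:rate}).

The two endpoints have simple explanations. Uncertainty about jumps affects a
mass of order $\Delta$, so the radius must be at least of order $\Delta^{1/r}$.
For $r>2$, such a radius allows unbounded volatility. Without a mean constraint,
it allows unbounded drift for every $r>1$. On the other hand, approximating a
Gaussian increment by $N$ atoms costs at least a multiple of
$\Delta^{1/2}N^{-1/\ell}$, which is much larger than $\Delta^{1/r}$ when
$r<2\ell/(\ell+2)$. The adversary can then afford unbounded jump rates.

The second result is the \emph{continuous-time limit} at radius
$\theta\Delta^{1/r}$ (Theorems~\ref{thm:dual} and~\ref{thm:limit}). The limiting
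adversary changes the drift, transports the L\'evy measure, creates new jumps,
and, if $r=2$, changes the covariance. The theorem allows degenerate and
controlled $\sigma$, and it applies to exact, random-walk, and empirical nominal
laws.

The closest earlier limits start from a known nominal model. For $r>1$ and a
radius proportional to $\Delta$, Bartl, Eckstein, and Kupper \cite{BEK} show that
Wasserstein ambiguity reduces to drift ambiguity. This was extended to Markov
processes in \cite{FKN} and to control in \cite{NNPS}. Lemma~\ref{lem:radius}
shows that such balls are too small to be confidence sets. The authors of
\cite{BEK} ask what happens under a mean constraint and for approximating
nominal laws. Theorem~\ref{thm:limit} gives an answer for $1<r\le2$.
Second-order limits are obtained by Blessing and Kupper \cite{BK} under uniform
square integrability, which fails for our sets. Fuhrmann, Kupper, and Nendel
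\cite{FKN2} study first- and second-order transport perturbations of a given
Markov model. High-frequency inference for L\'evy measures has been developed in
terms of distribution functions and tail integrals \cite{BV,NRST}.

Several ingredients are known. Sets of L\'evy triplets define the nonlinear
L\'evy processes of \cite{NN}. Transport with a reservoir of mass appears in
\cite{FGi} and is applied to L\'evy measures in \cite{GMS}. Kang and Lim
\cite{KL} study the quadratic metric on triplets. Mean-constrained Wasserstein
sets are used in linear--quadratic control \cite{TIKK}. Our duality is a
small-time form of the static theory in \cite{BM,GK}, convergence is proved by
the method of \cite{BS}, and the radius estimate adapts the annular
decomposition of \cite{DSS,FG} to the small scales of an increment.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:dual}
and~\ref{sec:limit} treat duality and the limit, Section~\ref{sec:yes} proves
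sufficiency, and Section~\ref{sec:no} proves the lower bounds.
Section~\ref{sec:compare} discusses radii chosen for a single problem.

\section{Model and Standing Assumptions}\label{sec:model}

\subsection{Noise and Data}

Fix $M>0$. Let $\Zcal_M$ be the class of L\'evy processes in $\R^\ell$ with
\[
 |\E Z_t|+\E|Z_t|^2+\E|Z_t|^6\le Mt,\qquad 0<t\le1 .
\]
Every L\'evy process with a finite sixth moment belongs to some $\Zcal_M$. For
$T\ge1$ and $\Delta=T/N\le1$, the data are the increments
$\widehat w_k=Z_{k\Delta}-Z_{(k-1)\Delta}$, $1\le k\le N$. Their common law is
$\mu_\Delta$, and their empirical law is $\widehat\nu_\Delta$. For a law $\nu$
with mean $\bar w_\nu$, put
\[
 \|\nu\|_\Delta:=\frac1\Delta\Bigl(|\bar w_\nu|+\int|w|^2\,\nu(\dd w)\Bigr).
\]
Then $\|\mu_\Delta\|_\Delta\le M$ and
$\E\|\widehat\nu_\Delta\|_\Delta\le2M+\sqrt M$.

\subsection{The Sampled Control Problem}

\begin{assumption}\label{ass}
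The set $U$ is a nonempty compact metric space, and $\rho>0$. The maps
$b:\R^d\times U\to\R^d$, $\sigma:\R^d\times U\to\R^{d\times\ell}$, and
$c:\R^d\times U\to[0,\infty)$ are bounded, continuous, and Lipschitz in $x$
uniformly in $u$.
\end{assumption}

A \emph{problem} is a tuple $(d,U,b,\sigma,c,\rho)$ satisfying
Assumption~\ref{ass}. We write $L$ for a Lipschitz constant of $b$ and $\sigma$,
and $C_c$ for a common bound on $c$ and its Lipschitz constant. Hence
$|c(x,u)-c(y,u)|\le C_c|x-y|^\gamma$ for all $\gamma\in(0,1]$. The sampled
dynamics and cost are
\begin{equation}\label{eq:chain}
 Y_{k+1}=Y_k+\Delta b(Y_k,u_k)+\sigma(Y_k,u_k)w_{k+1},\qquad
 \E\sum_{k\ge0}\Delta e^{-\rho k\Delta}c(Y_k,u_k).
\end{equation}
For a nonempty set $\Dcal$ of laws with bounded first moments, define
\[
 (\mathsf B_\Dcal v)(x):=\inf_{u\in U}\sup_{\mu\in\Dcal}\Bigl\{\Delta c(x,u)
 +e^{-\rho\Delta}\int v\bigl(x+\Delta b(x,u)+\sigma(x,u)w\bigr)\,\mu(\dd w)\Bigr\}.
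\]
This is a monotone contraction on $\BUC(\R^d)$, the space of bounded uniformly
continuous functions. If $\sigma$ is constant, no moment condition is needed.
The fixed point $v_\Delta[\Dcal]$ takes values in $[0,C_c/(1-e^{-\rho})]$. The
supremum is continuous in $(x,u)$, so at the fixed point there is a Borel
minimizer $\pi:\R^d\to U$, which we call a \emph{robust feedback}. The optimal
cost under the true law is $v_\Delta^*:=v_\Delta[\{\mu_\Delta\}]$.

\subsection{Wasserstein Designs}

Let $r\in[1,\infty)$, and let $W_r$ be the Wasserstein distance on the set
$\mathcal P_r$ of laws on $\R^\ell$ with finite $r$-th moment. For
$\nu\in\mathcal P_r$, $\eta\in[0,\infty]$, and $\theta\in[0,\infty)$, set
\begin{equation}\label{eq:set}
 \Dcal_\Delta(\nu;\eta,\theta):=\bigl\{\mu\in\mathcal P_r:\
 |\bar w_\mu-\bar w_\nu|\le\eta\Delta,\ \ W_r(\mu,\nu)\le\theta\Delta^{1/r}\bigr\}.
\end{equation}
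The choice $\eta=\infty$ gives an ordinary Wasserstein ball. In the next
definition the parameters may depend on $\Delta$, so the powers of $\Delta$ in
\eqref{eq:set} are only a normalization.

\begin{definition}\label{def:design}
A \emph{design of order $r$} specifies, for each $(T,\Delta)$, measurable
functions $(\nu,\eta,\theta)$ of the data. For each $T$, we require
$\|\nu\|_\Delta$ to be bounded in probability, uniformly in $\Delta$ and
$Z\in\Zcal_M$. Write $\widehat\Dcal=\Dcal_\Delta(\nu;\eta,\theta)$ and
$\widehat v_\Delta=v_\Delta[\widehat\Dcal]$, and fix $\beta\in(0,1)$. The design is
\begin{enumerate}[label=(\roman*)]
\item \emph{ordinary} if $\eta\equiv\infty$;
\item \emph{valid} if $\PP_Z\{\mu_\Delta\in\widehat\Dcal\}\ge1-\beta$ for all
$T$, $\Delta$, and $Z\in\Zcal_M$;
\item \emph{consistent} if, for every problem, every $x$, and every $\eps>0$,
\[
 \lim_{T\to\infty}\ \sup_\Delta\ \sup_{Z\in\Zcal_M}
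 \PP_Z\bigl\{\mu_\Delta\in\widehat\Dcal,\
 \widehat v_\Delta(x)>v^*_\Delta(x)+\eps\bigr\}=0 .
\]
\end{enumerate}
\end{definition}

Probabilities involving $\widehat v_\Delta$ may be read as outer probabilities.
Containment implies $v_\Delta^*\le\widehat v_\Delta$ for every problem. The
converse also holds, so (ii) cannot be avoided if the set is to certify all
problems at once.

\begin{proposition}\label{prop:contain}
Let $\Dcal$ be convex with bounded first moments, and let $\mu\in\mathcal P_1$. If
$v_\Delta[\{\mu\}]\le v_\Delta[\Dcal]$ for every problem, then $\mu$ lies in the
weak closure of $\Dcal$.
\end{proposition}

\begin{proof}
Take $d=\ell$, $b=0$, $\sigma=I$, and $c=c(x)$. As $\rho\to\infty$,
\[
 v_\Delta[\Dcal](0)=\Delta c(0)
 +\Delta e^{-\rho\Delta}\sup_{\mu'\in\Dcal}\int c\dd\mu'+O(e^{-2\rho\Delta}),
\]
and likewise for $\{\mu\}$. Thus $\int c\dd\mu\le\sup_{\Dcal}\int c\dd\mu'$ for
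every bounded Lipschitz $c$. The Hahn--Banach theorem gives the claim.
\end{proof}

The set \eqref{eq:set} is weakly closed if $r>1$ or $\eta=\infty$. For $r=1$, its
closure still satisfies the transport constraint, which is the only consequence
of containment used in Theorem~\ref{thm:no}.

\section{Kantorovich Duality for L\'evy Triplets}\label{sec:dual}

In this section and the next, $1<r\le2$ and $\eta<\infty$. Put
$\chi(z):=\min\{|z|^2,|z|^r\}$. Since $\chi(z)\le4\chi(w)+4|z-w|^r$, every
$\mu\in\Dcal_\Delta(\nu;\eta,\theta)$ satisfies
\begin{equation}\label{eq:moment}
 |\bar w_\mu|+\int\chi\dd\mu\le\bigl(4\|\nu\|_\Delta+\eta+4\theta^r\bigr)\Delta .
\end{equation}

\subsection{Nominal Limits}

Let $\Fcal$ consist of the continuous functions on $\R^\ell$ that grow at most
linearly and have a second-order expansion at the origin. For $\phi\in\Fcal$ we
use the notation
\[
 \phi(z)=\phi(0)+p\cdot z+\psi(z),\qquad \psi(z)=z^{\mathsf T}Qz+o(|z|^2),\qquad
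 [\phi]:=|p|+\sup_{z\ne0}\frac{|\psi(z)|}{\chi(z)},
\]
with $Q$ symmetric. A \emph{triplet} $\tau=(m,A,\Pi)$ consists of a vector, a
positive semidefinite matrix, and a measure on $\R^\ell\setminus\{0\}$ with
$\int\chi\dd\Pi<\infty$. Its generator at the origin is
\[
 \mathscr L_\tau\phi:=m\cdot p+\tr(AQ)+\int\psi\dd\Pi .
\]
Along a sequence $\Delta\downarrow0$, we write $\nu_\Delta\Rightarrow\tau$ if
$\int|z|^2\dd\Pi<\infty$ and
\begin{equation}\label{eq:array}
 \frac{\bar w_{\nu_\Delta}}\Delta\to m,\qquad
 \frac1\Delta\int ww^{\mathsf T}\dd\nu_\Delta\to A+\int zz^{\mathsf T}\dd\Pi,\qquad
 \frac1\Delta\int g\dd\nu_\Delta\to\int g\dd\Pi
\end{equation}
for every continuous $g$ that vanishes near $0$ and grows at most quadratically.
For any $\eps>0$, the function $\psi(z)-z^{\mathsf T}Qz$ is within $\eps|z|^2$ of
such a $g$. Consequently,
\begin{equation}\label{eq:nominal}
 \frac1\Delta\int(\phi-\phi(0))\dd\nu_\Delta\to\mathscr L_\tau\phi,
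 \qquad\phi\in\Fcal .
\end{equation}

\begin{example}\label{ex:arrays}
(a) If $\xi$ is centered with covariance $A$, the laws of
$\Delta m+\sqrt\Delta\,\xi$ converge to $(m,A,0)$ in this sense.

(b) Let $Z\in\Zcal_M$ have mean $m=\E Z_1$, Gaussian covariance $A$, and L\'evy
measure $\Pi$. Then $\mu_\Delta\Rightarrow(m,A,\Pi)$. The last limit in
\eqref{eq:array} is \cite[Cor.~8.9]{Sato} for bounded $g$, and the sixth-moment
bound extends it to quadratic growth.

(c) For the same process, define the \emph{observed triplet}
\[
 \widehat\tau_T:=\Bigl(\frac{Z_T}T,\ A,\
 \frac1T\sum_{t\le T,\ Z_t\ne Z_{t-}}\delta_{Z_t-Z_{t-}}\Bigr).
\]
For $\widehat\nu_\Delta$ and $\widehat\tau_T$, the first limit in
\eqref{eq:array} is an identity, and the third holds for every c\`adl\`ag path.
The second is the convergence in probability of realized covariation to
quadratic covariation \cite[Sec.~II.6]{Protter}. Hence every sequence
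$\Delta\downarrow0$ has a subsequence along which
$\widehat\nu_\Delta\Rightarrow\widehat\tau_T$ almost surely.
\end{example}

\subsection{The Limiting Ball and Its Dual}

Let $\mathcal W_r^r(\Pi,\Pi')$ be the infimum of $\int|z-w|^r\kappa(\dd w,\dd z)$
over measures $\kappa$ on $\R^{2\ell}$ whose marginals agree with $\Pi$ and $\Pi'$
away from the origin. The origin thus supplies and absorbs arbitrary mass. Put
$G_2(A,A'):=W_2^2(N(0,A),N(0,A'))$. For $r<2$, put $G_r(A,A'):=0$ if $A'=A$, and
$G_r(A,A'):=\infty$ otherwise. Given $\nu_\Delta\Rightarrow\tau=(m,A,\Pi)$, define
\[
 \Kcal:=\bigl\{(m',A',\Pi'):\ |m'-m|\le\eta,\ \
 G_r(A,A')+\mathcal W_r^r(\Pi,\Pi')\le\theta^r\bigr\}
\]
and, for $\phi\in\Fcal$,
\[
 S\phi:=\sup_{\tau'\in\Kcal}\mathscr L_{\tau'}\phi,\qquad
 S_\Delta\phi:=\frac1\Delta\sup_{\mu\in\Dcal_\Delta(\nu_\Delta;\eta,\theta)}
 \int(\phi-\phi(0))\dd\mu .
\]
Both functionals are sublinear. They are also \emph{monotone}: if $\phi-\phi'$ has
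a global maximum at $0$, then $S\phi\le S\phi'$, and likewise for $S_\Delta$. As
in \eqref{eq:moment}, the quantity $|m'|+\tr A'+\int\chi\dd\Pi'$ is bounded on
$\Kcal$. Hence there is a constant $K$, independent of $\Delta$, with
\begin{equation}\label{eq:Slip}
 |S\phi-S\phi'|\le K[\phi-\phi'],\qquad
 |S_\Delta\phi-S_\Delta\phi'|\le K[\phi-\phi'] .
\end{equation}

For $\phi\in\Fcal$, set
\[
 \Lambda:=\sup_{z\ne0}\frac{\psi(z)}{|z|^r}\in[0,\infty),\qquad
 \psi^\lambda(w):=\sup_z\{\psi(z)-\lambda|z-w|^r\}.
\]
For $\lambda>\Lambda$, let $Q_\lambda:=Q$ if $r<2$, and
$Q_\lambda:=\lambda Q(\lambda I-Q)^{-1}$ if $r=2$. The inverse exists because
$Q\le\Lambda I$ when $r=2$.

\begin{theorem}[Small-Time Duality]\label{thm:dual}
Let $\theta>0$ and $\nu_\Delta\Rightarrow\tau$. For every $\phi\in\Fcal$,
\begin{equation}\label{eq:dual}
 S\phi=m\cdot p+\eta|p|+\inf_{\lambda>\Lambda}
 \Bigl\{\lambda\theta^r+\tr(AQ_\lambda)+\int\psi^\lambda\dd\Pi\Bigr\}.
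\end{equation}
If $\phi\in C^2$ has bounded first and second derivatives, then
$S_\Delta\phi\to S\phi$.
\end{theorem}

\begin{proof}
\emph{Step 1 (the transform).} Fix $\lambda>\Lambda$. Since $\psi$ grows at most
linearly, the supremum defining $\psi^\lambda$ is attained, $\psi^\lambda$ is
continuous, and there is a Borel maximizer $z_\lambda(w)=w+e(w)$. Comparison with
$z=w$ gives
\begin{equation}\label{eq:e}
 \lambda|e(w)|^r\le\psi(z_\lambda(w))-\psi(w)\le\Lambda|z_\lambda(w)|^r+C|w|^r .
\end{equation}
Taking $r$-th roots and using $\lambda>\Lambda$, we get $|z_\lambda(w)|\le C|w|$.
Therefore $\psi^\lambda$ grows at most linearly, and the first inequality in
\eqref{eq:e} yields $|e(w)|^r\le C|w|^2$.

If $r<2$, this gives $e(w)=o(|w|)$ as $w\to0$. The middle term of \eqref{eq:e} is
then $o(|w|^2)$. If $r=2$, the objective equals
$z^{\mathsf T}Qz-\lambda|z-w|^2+o(|w|^2)$ uniformly on $|z|\le C|w|$. This
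quadratic is strongly concave, with maximizer $\lambda(\lambda I-Q)^{-1}w$ and
maximum $w^{\mathsf T}Q_\lambda w$. In both cases, as $w\to0$,
\begin{equation}\label{eq:expand}
 \psi^\lambda(w)=w^{\mathsf T}Q_\lambda w+o(|w|^2),\qquad
 |e(w)-Bw|^r=o(|w|^2),
\end{equation}
where $B=0$ for $r<2$ and $I+B=\lambda(\lambda I-Q)^{-1}$ for $r=2$. In
particular, $\psi^\lambda\in\Fcal$.

\emph{Step 2 (the formula).} Maximization over $m'$ gives $m\cdot p+\eta|p|$. The
cost $G_r(A,A')+\mathcal W_r^r(\Pi,\Pi')$ is convex in $(A',\Pi')$. For $G_2$, this
follows by writing it as the minimum of a linear function of the joint
covariance. The cost vanishes at $(A,\Pi)$, so Slater's condition holds. By
Lagrange duality \cite[Sec.~8.6]{Luenberger}, the remaining supremum is
$\min_{\lambda\ge0}\{\lambda\theta^r+D(\lambda)\}$, where
\[
 D(\lambda):=\sup\Bigl\{\tr(A'Q)+\int\psi\dd\Pi'
 -\lambda G_r(A,A')-\lambda\mathcal W_r^r(\Pi,\Pi')\Bigr\}
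\]
and the supremum is over pairs of finite cost.

Let $\lambda>\Lambda$. Integrate $\psi(z)-\lambda|z-w|^r\le\psi^\lambda(w)$ against
a plan $\kappa$, using $\psi(0)=\psi^\lambda(0)=0$. If $r=2$, integrate the
corresponding quadratic inequality against a coupling of the Gaussian laws. This
gives $D(\lambda)\le\tr(AQ_\lambda)+\int\psi^\lambda\dd\Pi$. Equality is attained by
$A'=(I+B)A(I+B)$ and $\kappa=(\mathrm{id},z_\lambda)_\#\Pi$.

If $\lambda<\Lambda$, choose $z_0$ with $\psi(z_0)>\lambda|z_0|^r$. Taking
$\Pi'=\Pi+k\delta_{z_0}$ and $k\to\infty$ shows that $D(\lambda)=\infty$. Since $D$
is nonincreasing, omitting $\lambda=\Lambda$ does not change the infimum. This
proves \eqref{eq:dual}.

\emph{Step 3 (upper limit).} For $\mu\in\Dcal_\Delta(\nu_\Delta;\eta,\theta)$ and
$\lambda>\Lambda$, an optimal coupling gives
$\int\psi\dd\mu\le\lambda\theta^r\Delta+\int\psi^\lambda\dd\nu_\Delta$. Applying
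\eqref{eq:nominal} to $\psi^\lambda$, we obtain $\limsup S_\Delta\phi\le S\phi$.

\emph{Step 4 (lower limit).} Choose $n\in\R^\ell$ with $|n|\le\eta$ and
$p\cdot n=\eta|p|$. Define
\[
 D_\Delta(\lambda):=\frac1\Delta\sup\E\bigl[\psi(z)-\lambda|z-w|^r\bigr],
\]
the supremum being over random pairs with $w\sim\nu_\Delta$, $z\in L^r$, and
$\E(z-w)=n\Delta$. The pair $z=w+n\Delta$ has transport cost $o(\Delta)$. For small
$\Delta$, Lagrange duality therefore provides $\lambda_\Delta\ge0$ with
\begin{equation}\label{eq:lower}
 S_\Delta\phi\ge p\cdot\bar w_{\nu_\Delta}/\Delta+\eta|p|
 +\lambda_\Delta\theta^r+D_\Delta(\lambda_\Delta).
\end{equation}
The same pair shows that $D_\Delta(\lambda)\ge-C-\lambda\theta^r/2$. Hence
$\lambda_\Delta$ is bounded.

We next correct the mean of a given pair. Suppose that
\begin{equation}\label{eq:pair}
 \E|z-w|^r+\E|z|^2=O(\Delta),\qquad|\E(z-w)|=o(\Delta^{1/r}).
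\end{equation}
Translating $z$ by $s:=n\Delta-\E(z-w)=o(\Delta^{1/r})$ makes the pair admissible.
By Minkowski's inequality, the transport cost changes by $o(\Delta)$. Since
$|D\psi(z)|\le C|z|$ and $r\le2$, the payoff changes by at most
$C|s|(\E|z|+|s|)=o(\Delta)$.

For $\lambda>\Lambda$, the pair $z=z_\lambda(w)$ satisfies \eqref{eq:pair}. The
first condition follows from Step~1. For the second,
$B\bar w_{\nu_\Delta}=O(\Delta)$, and splitting at $|w|=\delta$ gives
\[
 \E|e(w)-Bw|\le\eps(\delta)\Delta^{1/r}+C\Delta/\delta,
\]
where $\eps(\delta)\to0$ as $\delta\downarrow0$ by \eqref{eq:expand}. Thus
$\liminf D_\Delta(\lambda)\ge\mathscr L_\tau\psi^\lambda=D(\lambda)$.

For $\lambda<\Lambda$, let $z=w+z_0$ on an independent event of probability
$k\Delta$, and $z=w$ otherwise. This pair also satisfies \eqref{eq:pair}, so
\[
 \liminf D_\Delta(\lambda)\ge\mathscr L_\tau\psi+k\bigl(\psi(z_0)-\lambda|z_0|^r\bigr).
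\]
As $k$ is arbitrary, $D_\Delta(\lambda)\to\infty$.

Now let $\lambda_\Delta\to\lambda_*$ along a subsequence. For every
$\lambda>\lambda_*$, eventually $D_\Delta(\lambda_\Delta)\ge D_\Delta(\lambda)$.
Since the left side of \eqref{eq:lower} is bounded, this forces
$\lambda_*\ge\Lambda$. It also gives
$\liminf S_\Delta\phi\ge S\phi-(\lambda-\lambda_*)\theta^r$ along the subsequence.
Let $\lambda\downarrow\lambda_*$.
\end{proof}

\begin{example}[Brownian nominal noise]
Let $\ell=1$, $\tau=(0,1,0)$, and $\eta=0$, as in the question of \cite{BEK}. Here
$\mathcal W_r^r(0,\Pi')=\int|z|^r\dd\Pi'$, so
\[
 S\phi=\tfrac12\phi''(0)+\theta^r\Lambda\quad(r<2),\qquad
 S\phi=\max_{|s|\le\theta}\bigl\{\tfrac12(1+s)^2\phi''(0)+(\theta^2-s^2)\Lambda\bigr\}
 \quad(r=2).
\]
The number $\Lambda$ depends on all values of $\phi$. The limit is therefore
nonlocal even when the nominal process has continuous paths.
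\end{example}

\section{From Sampled Control to the Isaacs Equation}\label{sec:limit}

\subsection{Stability Uniformly in the Step}

For $\eps>0$, let $h(\xi):=(\eps^2+|\xi|^2)^{1/2}$. The remainder
$R_\xi(\zeta):=h(\xi+\zeta)-h(\xi)-Dh(\xi)\cdot\zeta$ is convex in $\zeta$.
Concavity of the square root and the bound $|Dh|\le1$ give
\begin{equation}\label{eq:R}
 0\le R_\xi(\zeta)\le\min\Bigl\{\frac{|\zeta|^2}{2h(\xi)},\,2|\zeta|\Bigr\}
 \le2h(\xi)\,\chi\Bigl(\frac\zeta{h(\xi)}\Bigr).
\end{equation}
Put $K_0:=(1+M)(L+2L^2)$. In particular, $K_0=0$ if $b$ and $\sigma$ do not
depend on $x$.

\begin{proposition}\label{prop:stable}
Let $\|\nu\|_\Delta\le M$ and $\Dcal=\Dcal_\Delta(\nu;\eta,\theta)$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma\in(0,1]$ and $\gamma K_0<\rho$, then
$0\le v_\Delta[\Dcal]-v_\Delta[\{\nu\}]\le C(\eta+\theta)^\gamma$, where $C$ depends
only on $K_0$, $C_c$, $\|\sigma\|_\infty$, $\rho$, and $\gamma$.
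\item The function $v_\Delta[\Dcal]$ is H\"older continuous, with exponent and
constant independent of $\Delta$ and $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The lower bound holds because $\nu\in\Dcal$. For the upper bound, we may
assume $\eps:=\eta+\theta>0$. Fix $x,y,u$ and $\mu\in\Dcal$, and let $(w,w')$ be an
optimal coupling of $(\mu,\nu)$. Advance $x$ with $w$ and $y$ with $w'$. The
difference $\xi=x-y$ changes by $\zeta=\zeta_1+\zeta_2$, where
\[
 \zeta_1=\Delta\bigl(b(x,u)-b(y,u)\bigr)+\bigl(\sigma(x,u)-\sigma(y,u)\bigr)w',
 \qquad\zeta_2=\sigma(x,u)(w-w').
\]
Writing $h=h(\xi)$, we have
\[
 |\E\zeta|\le\bigl(L(1+M)h+C\eta\bigr)\Delta,\quad
 \E|\zeta_1|^2\le2L^2(1+M)h^2\Delta,\quad\E|\zeta_2|^r\le C\theta^r\Delta .
\]
By convexity and \eqref{eq:R},
\[
 R_\xi(\zeta)\le\tfrac12R_\xi(2\zeta_1)+\tfrac12R_\xi(2\zeta_2)
 \le|\zeta_1|^2/h+4\eps^{1-r}|\zeta_2|^r .
\]
Hence $\E h(\xi+\zeta)\le(1+K_0\Delta)h+C_0\eps\Delta$. Concavity of
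$t\mapsto t^\gamma$ and $h\ge\eps$ then give
\begin{equation}\label{eq:step}
 \E h(\xi+\zeta)^\gamma\le e^{\gamma K_0\Delta}h^\gamma+C_0\eps^\gamma\Delta .
\end{equation}
Set $C_1:=C_c/(1-e^{-(\rho-\gamma K_0)})$ and $C_2:=C_0C_1/\rho$. For $\Delta\le1$,
\[
 \Delta C_c+C_1e^{-(\rho-\gamma K_0)\Delta}\le C_1,\qquad
 e^{-\rho\Delta}(C_2+C_0C_1\Delta)\le C_2 .
\]
By \eqref{eq:step}, the inequality
$v(x)-v'(y)\le C_1h(x-y)^\gamma+C_2\eps^\gamma$, for all $x,y$, is therefore
preserved when $(v,v')$ is replaced by $(\mathsf B_\Dcal v,\mathsf B_{\{\nu\}}v')$.
Iterate from $v=v'=0$ and put $x=y$.

(ii) Let $\eps>0$ be arbitrary, and advance both states with the same $w\sim\mu$.
Then $|\zeta|\le Lh(\Delta+|w|)$ and $|\E\zeta|\le Lh(\Delta+|\bar w_\mu|)$. By
\eqref{eq:moment} and \eqref{eq:R}, $\E h(\xi+\zeta)\le(1+K_1\Delta)h$, where $K_1$
depends only on $L,M,\eta,\theta,r$. Choose $\gamma$ with $\gamma K_1<\rho$ and
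repeat the iteration, with $\mathsf B_\Dcal$ in both places and $C_0=0$. Then let
$\eps\downarrow0$.
\end{proof}

\subsection{Comparison and Convergence}

The limiting equation is
\begin{equation}\label{eq:isaacs}
 \rho V(x)=H[V](x):=\inf_{u\in U}\bigl\{c(x,u)+b(x,u)\cdot DV(x)
 +S\bigl(V(x+\sigma(x,u)\,\cdot\,)\bigr)\bigr\}.
\end{equation}
A \emph{test function at $x$} is a function $\varphi\in\BUC(\R^d)$ with a
second-order expansion at $x$. We call $v\in\BUC(\R^d)$ a viscosity subsolution if
$\rho v(x)\le H[\varphi](x)$ whenever $\varphi$ is a test function at a global
maximum point $x$ of $v-\varphi$. Supersolutions are defined with minima and the
opposite inequality, and a solution is both.

The measures $\chi\dd\Pi'$, $\tau'\in\Kcal$, can concentrate at the origin, so the
small jumps are not uniformly negligible. We give a comparison proof that uses
only sublinearity, monotonicity, and \eqref{eq:Slip}.

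\begin{theorem}\label{thm:comparison}
If $v_1$ is a subsolution and $v_2$ a supersolution of \eqref{eq:isaacs}, then
$v_1\le v_2$.
\end{theorem}

\begin{proof}
\emph{Step 1 (regularization).} Fix $\eps>0$ and let
\[
 \bar v_1(x):=\max_{x'}\Bigl\{v_1(x')-\frac{|x-x'|^2}{2\delta}\Bigr\},\qquad
 \bar v_2(y):=\min_{y'}\Bigl\{v_2(y')+\frac{|y-y'|^2}{2\delta}\Bigr\}.
\]
These functions are bounded and Lipschitz, $\bar v_1\ge v_1$ is semiconvex, and
$\bar v_2\le v_2$ is semiconcave. Take $\delta$ so small that all optimizers
satisfy $|x-x'|,|y-y'|\le\eps/2$. Then $|x'-y'|\le2h(x-y)$.

Suppose that $\bar v_1$ has a second-order expansion at $x$. Since
$v_1-\bar v_1(\cdot+x-x')$ has a global maximum at $x'$, and
$\bar v_1(x)\le v_1(x')$, we obtain
\begin{equation}\label{eq:reg}
 \rho\bar v_1(x)\le\inf_u\bigl\{c(x',u)+b(x',u)\cdot D\bar v_1(x)
 +S\bigl(\bar v_1(x+\sigma(x',u)\,\cdot\,)\bigr)\bigr\}.
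\end{equation}
The opposite inequality holds for $\bar v_2$ at its points of second-order
expansion.

\emph{Step 2 (a regular maximum).} For constants $\gamma\in(0,1]$ and $C_1>0$
chosen below, let $\Phi(x,y):=\bar v_1(x)-\bar v_2(y)-C_1h(x-y)^\gamma$. This
function is semiconvex and bounded above. We claim that for each $s>0$ there is
$\Theta\in C^2(\R^{2d})$ with
\[
 0\le\Theta(z)\le s(1+|z|),\qquad|D\Theta|+|D^2\Theta|\le s,
\]
such that $\Phi-\Theta$ has a global maximum at a point $(x,y)$ where $\bar v_1$
and $\bar v_2$ have second-order expansions.

Subtracting a small multiple of $(1+|z|^2)^{1/2}$ produces a maximum point
$\bar z$. Subtracting a small multiple of $(1+|z-\bar z|^2)^{1/2}$ makes it strict.
By Jensen's lemma (\cite{Jensen}; see the proof of \cite[Lemma~A.3]{CIL}), the
maximizers over a small closed ball around $\bar z$ of arbitrarily small linear
perturbations form a set of positive measure. By Alexandrov's theorem
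\cite[Thm.~A.2]{CIL}, one of them has the required expansions. Cut off the linear
perturbation outside a larger ball. If it is small enough, the maximum remains
global. This proves the claim.

\emph{Step 3 (the estimate).} Fix $u$, and put $\sigma_1=\sigma(x',u)$,
$\sigma_2=\sigma(y',u)$, $\xi=x-y$, and $h=h(\xi)$. The function
$w\mapsto(\Phi-\Theta)(x+\sigma_1w,y+\sigma_2w)$ has a global maximum at $0$. By
monotonicity, sublinearity, \eqref{eq:Slip}, and concavity of $t\mapsto t^\gamma$,
\[
 S\bigl(\bar v_1(x+\sigma_1\cdot)\bigr)-S\bigl(\bar v_2(y+\sigma_2\cdot)\bigr)
 \le C_1\gamma h^{\gamma-1}K\bigl[h(\xi+(\sigma_1-\sigma_2)\,\cdot\,)\bigr]+Cs .
\]
Since $|\sigma_1-\sigma_2|\le2Lh$, inequality \eqref{eq:R} bounds the last
seminorm by $C_Lh$, where $C_L$ depends only on $L$. By the first-order
conditions at $(x,y)$, the drift terms differ by at most
$2L\gamma C_1h^\gamma+Cs$. The costs differ by at most $2C_ch^\gamma$. Subtracting
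the two versions of \eqref{eq:reg} gives
\[
 \rho\bigl(\bar v_1(x)-\bar v_2(y)\bigr)\le(2C_c+\gamma K_2C_1)h^\gamma+Cs,
 \qquad K_2:=2L+KC_L .
\]
Choose $\gamma$ with $\gamma K_2<\rho$ and $C_1>2C_c/(\rho-\gamma K_2)$. These
choices do not depend on $\eps$ or $s$, and they give $\Phi(x,y)\le Cs$. For every
$x_0$, it follows that $\Phi(x_0,x_0)\le Cs+\Theta(x_0,x_0)$. Letting
$s\downarrow0$ yields $v_1(x_0)-v_2(x_0)\le C_1\eps^\gamma$. Finally, let
$\eps\downarrow0$.
\end{proof}

\begin{theorem}[The Continuous-Time Limit]\label{thm:limit}
Let $1<r\le2$, $0\le\eta<\infty$, $\theta>0$, and $\nu_\Delta\Rightarrow\tau$. Then
$v_\Delta[\Dcal_\Delta(\nu_\Delta;\eta,\theta)]$ converges locally uniformly to the
unique viscosity solution of \eqref{eq:isaacs}, with $S$ given by
\eqref{eq:dual}. The same holds for $v_\Delta[\{\nu_\Delta\}]$, with $S$ replaced
by $\mathscr L_\tau$.
\end{theorem}

\begin{proof}
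Write $v_\Delta$ for the sampled value. The numbers $\|\nu_\Delta\|_\Delta$ are
bounded. By Proposition~\ref{prop:stable}(ii), every sequence therefore has a
subsequence converging locally uniformly to some $v\in\BUC(\R^d)$. By
Theorem~\ref{thm:comparison}, it suffices to show that $v$ solves
\eqref{eq:isaacs}.

Let $\varphi$ be a test function at a global maximum point $x_0$ of $v-\varphi$.
Put $g(x):=(1+|x-x_0|^2)^{1/2}-1$ and fix $\eps>0$. There is a smooth $\varphi_0$,
bounded with all its derivatives, such that $|\varphi-\varphi_0|\le\eps g$. To
obtain it, use a cutoff to join the Taylor polynomial of $\varphi$ near $x_0$ to a
sufficiently fine mollification of $\varphi$. Let
$\widetilde\varphi:=\varphi_0+2\eps g$. Then
\[
 \varphi+\eps g\le\widetilde\varphi\le\varphi+3\eps g,\qquad
 |H[\widetilde\varphi](x_0)-H[\varphi](x_0)|\le C\eps ,
\]
the second inequality following from \eqref{eq:Slip}. The $v_\Delta$ are uniformly
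bounded and $g$ is coercive. Hence $v_\Delta-\widetilde\varphi$ has global maximum
points $x_\Delta\to x_0$. The fixed-point equation gives
\[
 \frac{1-e^{-\rho\Delta}}\Delta v_\Delta(x_\Delta)\le\inf_u\Bigl\{c+e^{-\rho\Delta}
 \Bigl(\frac{\widetilde\varphi(x_\Delta+\Delta b)-\widetilde\varphi(x_\Delta)}\Delta
 +S_\Delta\bigl(\widetilde\varphi(x_\Delta+\Delta b+\sigma\,\cdot\,)\bigr)\Bigr)\Bigr\},
\]
where $b,\sigma,c$ are evaluated at $(x_\Delta,u)$.

The map $(y,G)\mapsto\widetilde\varphi(y+G\,\cdot\,)$ is continuous for the seminorm
$[\,\cdot\,]$. Indeed, the Hessians vary continuously on $|w|\le R$, and for
$|w|\ge R\ge1$ the remainders are at most $C|w|\le CR^{1-r}\chi(w)$. By
Theorem~\ref{thm:dual} and \eqref{eq:Slip}, $S_\Delta\to S$ on these functions,
uniformly for bounded $(y,G)$. We can thus pass to the limit and obtain
$\rho v(x_0)\le H[\varphi](x_0)+C\eps$. Let $\eps\downarrow0$.

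The supersolution inequality follows in the same way from
$\widetilde\varphi=\varphi_0-2\eps g$. For the singleton sets, use
\eqref{eq:nominal} in place of Theorem~\ref{thm:dual}. The comparison proof
applies to $\mathscr L_\tau$ without change.
\end{proof}

\section{Certificates and Statistical Consistency}\label{sec:yes}

Let $r_\ell<r\le2$. Put $\alpha:=1/\max\{\ell,2r\}$ if $\ell\ne2r$. If $\ell=2r$,
fix any $\alpha\in(0,1/\ell)$.

\begin{lemma}\label{lem:emp}
There is $C_*=C_*(\ell,r,\alpha,M)$ such that
$\E W_r^r(\widehat\nu_\Delta,\mu_\Delta)\le C_*\Delta T^{-r\alpha}$ for all
$Z\in\Zcal_M$, $T\ge1$, and $\Delta=T/N\le1$.
\end{lemma}

\begin{proof}
Let $a:=r\alpha\le1/2$. The condition $r>r_\ell$ gives
\begin{equation}\label{eq:a}
 2(1-a)<r<6(1-a).
\end{equation}
If $\ell=2r$, we first increase $\alpha$ toward $1/\ell$, which only strengthens the
claim. By \cite[Thm.~1]{FG}, the empirical law of $n$ independent samples from any
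law on the unit ball has expected $W_r^r$-error at most $Cn^{-a}$.

For $j\in\mathbb Z$, let $E_j:=\{2^{j-1}<|w|\le2^j\}$ and $p_j:=\mu_\Delta(E_j)$,
and let $N_j$ count the samples in $E_j$. Within $E_j$, match the mass
$\min\{p_j,N_j/N\}$ by an optimal plan between the two conditional laws. Leave the
common mass at the origin in place. Couple the remainder arbitrarily, and bound
its cost by $|w-w'|^r\le2(|w|^r+|w'|^r)$. Conditioning on $N_j$, we obtain
\[
 \E W_r^r(\widehat\nu_\Delta,\mu_\Delta)\le C\sum_j2^{jr}
 \Bigl(\frac{\E N_j^{1-a}}N+\E\Bigl|\frac{N_j}N-p_j\Bigr|\Bigr)
 \le CN^{-a}\sum_j2^{jr}p_j^{1-a}.
\]
The second step uses Jensen's inequality and
$\E|N_j/N-p_j|\le\min\{2p_j,(p_j/N)^{1/2}\}$. By Markov's inequality,
$p_j\le64M\Delta\min\{2^{-2j},2^{-6j}\}$. In view of \eqref{eq:a}, the last sum is
at most $C\Delta^{1-a}$. Finally, $N^{-a}\Delta^{1-a}=\Delta T^{-a}$.
\end{proof}

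Consider the design
\begin{equation}\label{eq:design}
 \widehat\Dcal=\Dcal_\Delta(\widehat\nu_\Delta;\eta_T,\theta_T),\qquad
 \eta_T:=\Bigl(\frac{2M}{\beta T}\Bigr)^{1/2},\qquad
 \theta_T:=\Bigl(\frac{2C_*}\beta\Bigr)^{1/r}T^{-\alpha},
\end{equation}
and let $\widehat\pi$ be its robust feedback. We evaluate $\widehat\pi$ on an
independent copy of $Z$. Let $J_\Delta(x)$ be the cost of \eqref{eq:chain} with
$Y_0=x$ and $u_k=\widehat\pi(Y_k)$. The same controller can act on
\eqref{eq:sde}: it updates $Y_k$ with the observed increments of $Z$ and holds
$u_k$ on $(k\Delta,(k+1)\Delta]$. Denote the resulting cost by
$J(x):=\E\int_0^\infty e^{-\rho t}c(X_t,u_t)\dd t$.

\begin{theorem}[Sufficiency]\label{thm:yes}
Let $r_\ell<r\le2$ and $Z\in\Zcal_M$.
\begin{enumerate}[label=(\roman*)]
\item The design \eqref{eq:design} is valid.
\item On the event $\{\mu_\Delta\in\widehat\Dcal\}$, for every problem and every
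$\gamma\in(0,1]$ with $\gamma K_0<\rho$,
\[
 v^*_\Delta\le J_\Delta\le\widehat v_\Delta\le v^*_\Delta+CT^{-\gamma\alpha},
 \qquad J\le\widehat v_\Delta+C\Delta^{\gamma/2}\qquad\text{on }\R^d .
\]
The constant $C$ does not depend on $Z$, $T$, or $\Delta$, and it depends on $c$
only through $C_c$.
\item Fix $T$ and let $\Delta\downarrow0$. Then $\widehat v_\Delta\to V_T$ locally
uniformly in probability, where $V_T$ solves \eqref{eq:isaacs} for the observed
triplet $\widehat\tau_T$ and the radii $(\eta_T,\theta_T)$. Also,
$v_\Delta^*\to V^*$, the solution for the true generator. With probability at
least $1-\beta$,
\[
 V^*\le V_T\le V^*+CT^{-\gamma\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $\bar w_{\widehat\nu_\Delta}-\bar w_{\mu_\Delta}=\Delta(Z_T/T-\E Z_1)$ and
$\E|Z_T/T-\E Z_1|^2\le M/T$. By Markov's inequality and Lemma~\ref{lem:emp}, each
constraint in \eqref{eq:set} fails with probability at most $\beta/2$.

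(ii) Since $\mu_\Delta\in\widehat\Dcal$, the chain controlled by $\widehat\pi$
satisfies
\[
 \widehat v_\Delta(Y_k)\ge\Delta c(Y_k,u_k)
 +e^{-\rho\Delta}\E[\widehat v_\Delta(Y_{k+1})\mid Y_k].
\]
The opposite inequality holds for $v_\Delta^*$. Iteration gives
$v_\Delta^*\le J_\Delta\le\widehat v_\Delta$. Moreover,
$\widehat\Dcal\subset\Dcal_\Delta(\mu_\Delta;2\eta_T,2\theta_T)$ and $\alpha\le1/2$.
Proposition~\ref{prop:stable}(i) therefore gives the upper bound on
$\widehat v_\Delta$.

For $t\in[k\Delta,(k+1)\Delta]$, set
$\bar Y_t:=Y_k+(t-k\Delta)b(Y_k,u_k)+\sigma(Y_k,u_k)(Z_t-Z_{k\Delta})$. Then
$\E|\bar Y_t-Y_k|^2\le C\Delta$. The processes $X$ and $\bar Y$ use the same noise
and controls. With $q(t):=\E|X_t-\bar Y_t|^2$, It\^o's formula gives
\[
 q'\le\bigl(2L(1+M)+L^2M\bigr)\bigl(\sqrt q+C\sqrt\Delta\bigr)^2
 \le2K_0\bigl(\sqrt q+C\sqrt\Delta\bigr)^2 .
\]
Choose $K'>K_0$ with $\gamma K'<\rho$. By Gronwall's inequality,
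$\E|X_t-Y_k|^2\le C\Delta e^{2K't}$. Hence
$\E|c(X_t,u_k)-c(Y_k,u_k)|\le C\Delta^{\gamma/2}e^{\gamma K't}$. Integration against
$e^{-\rho t}$ shows that $J\le J_\Delta+C\Delta^{\gamma/2}$.

(iii) The two limits follow from Example~\ref{ex:arrays} and
Theorem~\ref{thm:limit}. Along an almost surely convergent subsequence,
containment occurs infinitely often with probability at least $1-\beta$. On that
event we pass to the limit in (ii).
\end{proof}

\section{Sharpness of the Orders and of the Rate}\label{sec:no}

The lower bounds use a product prior, as in Assouad's method \cite{Tsybakov}. We
compare the true parameter with an independent draw from its posterior.

\subsection{The Radius Required for Containment}

\begin{lemma}\label{lem:radius}
There is a prior on $\Zcal_M$, carried by processes with bounded jumps, with the
following property. Let $\PP$ be the joint law of the process drawn from the prior
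and its record. Fix $T$ and $r\ge1$, let $\nu=\nu_\Delta$ be any estimators, and put
\[
 F(\vartheta):=\limsup_{\Delta\downarrow0}
 \PP\bigl\{W_r(\mu_\Delta,\nu)\le\vartheta\Delta^{1/r}\bigr\}.
\]
Then $F(\vartheta)\to0$ as $\vartheta\downarrow0$. If $r\le r_\ell$, then
$F(\vartheta)=0$ for every $\vartheta<\infty$.
\end{lemma}

\begin{proof}
\emph{The prior.} For $j\ge2$, let $n_j:=\lceil4^j/(j\log^2j)\rceil$. Place $n_j$
points $z_i$, $i\in I_j$, on a regular grid in the cube $2^{-j}[1,3/2]^\ell$. For a
small constant $c_0>0$ and $s_j:=c_02^{-j}n_j^{-1/\ell}$, all the balls
$B(z_i,3s_j)$, $i\in I_j$, $j\ge2$, are disjoint and lie in the positive orthant.
Also, $\sum_i|z_i|^2<\infty$.

Let the $\omega_i$ be independent and uniform on $\{0,1\}$. Given $\omega$, let
$P_i^\pm$ be independent Poisson processes of rate $\lambda_0\omega_i$, and set
\[
 Z^\omega:=\sum_iz_i(P_i^+-P_i^-).
\]
The series converges in $L^2$ and almost surely at each time. The cumulants of
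$Z_t^\omega$ up to order six are $O(\lambda_0t)$, uniformly in $\omega$. Thus
$Z^\omega\in\Zcal_M$ for all $\omega$ if $\lambda_0>0$ is small. We write
$\mu_\Delta^\omega$ for its increment law.

Let $\Gcal$ be generated by all the $P_i^\pm$ on $[0,T]$. The data are
$\Gcal$-measurable. Given $\Gcal$, let $\omega'$ be an independent draw from the
conditional law of $\omega$. The pairs $(\omega_i,\omega_i')$ are independent,
identically distributed, and symmetric in their two entries, with
\[
 q:=\PP\{\omega_i=1,\omega_i'=0\}=\frac1{2(1+e^{2\lambda_0T})}>0 .
\]

\emph{Separation.} Put
$d_\Delta:=\Delta^{-1/r}W_r(\mu_\Delta^\omega,\mu_\Delta^{\omega'})$ and
$d_*:=\liminf d_\Delta$. If $i\in I_j$ and $(\omega_i,\omega_i')=(1,0)$, then
Example~\ref{ex:arrays}(b) gives
\[
 \mu_\Delta^\omega(B(z_i,s_j))/\Delta\to\lambda_0,\qquad
 \mu_\Delta^{\omega'}(B(z_i,2s_j))/\Delta\to0 .
\]
Any coupling thus moves a mass $(\lambda_0-o(1))\Delta$ from $B(z_i,s_j)$ over a
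distance at least $s_j$. Summing over finitely many of these disjoint balls and
taking the supremum, we get
\[
 d_*^r\ge\lambda_0\sum_js_j^r\,\#\{i\in I_j:(\omega_i,\omega_i')=(1,0)\}.
\]
By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely the count
is at least $qn_j/2$ for all large $j$. Hence $d_*>0$ almost surely. If
$r\le2\ell/(\ell+2)$, then
\[
 \sum_jn_js_j^r\ge c_0^r\sum_j2^{j(2-r-2r/\ell)}(j\log^2j)^{-(1-r/\ell)}=\infty,
\]
so $d_*=\infty$ almost surely.

The only other case with $r\le r_\ell$ is $\ell=r=1$. Let
$\Sigma_j:=\sum_{i\in I_j}(\omega_i-\omega_i')$. For any $j_0$, there is a
$6$-Lipschitz function with compact support in $(0,\infty)$ that equals
$2^{-j}\operatorname{sign}\Sigma_j$ on the $j$-th interval for $j\le j_0$ and
vanishes on the other intervals. The Kantorovich--Rubinstein inequality and
\eqref{eq:array} give
\[
 d_*\ge\frac{\lambda_0}6\sum_j2^{-j}|\Sigma_j| .
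\]
The events $\{|\Sigma_j|\ge\sqrt{n_j}\}$ are independent. By the central limit
theorem, their probabilities have a positive limit. The numbers $2^{-j}\sqrt{n_j}$
are bounded and not summable, so the three-series theorem again gives
$d_*=\infty$ almost surely.

\emph{Estimation.} Let $E$ be the event in the definition of $F(\vartheta)$. Since
$\nu$ is $\Gcal$-measurable, conditional independence and the triangle inequality
yield
\[
 \PP(E)^2\le\E\bigl[\PP(E\mid\Gcal)^2\bigr]\le\PP\{d_\Delta\le2\vartheta\}.
\]
By Fatou's lemma, $F(\vartheta)^2\le\PP\{d_*\le2\vartheta\}$. Both claims follow.
\end{proof}

\subsection{Collapse of the Robust Value}

Call a problem \emph{nondegenerate} if $\sigma\sigma^{\mathsf T}$ is uniformly
positive definite, and put $\bar c:=\sup_x\min_uc(x,u)$. If $c$ depends only on the
state, then $\bar c/\rho$ is the trivial bound on the cost of \eqref{eq:sde}, valid
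for every control and every noise.

\begin{lemma}\label{lem:collapse}
Fix a nondegenerate problem, $r\ge1$, $x_0\in\R^d$, and $\eps,K,\vartheta>0$. There
are $\vartheta_0<\infty$ and $\Delta_0>0$ such that
\[
 v_\Delta[\Dcal_\Delta(\nu;\eta,\theta)](x_0)\ge\bar c/\rho-\eps
\]
whenever $\Delta\le\Delta_0$, $\|\nu\|_\Delta\le K$, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\theta\ge\vartheta_0$;
\item $r>2$ and $\theta\ge\vartheta$;
\item $r>1$, $\eta=\infty$, and $\theta\ge\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain an error $C'\eps$, with $C'$ depending only on $C_c$ and
$\rho$. After a translation, there is $\delta>0$ such that
$c(x,u)\ge c_1:=(\bar c-\eps)_+$ for $|x|\le2\delta$ and all $u$. For $a\in(0,1)$,
let
\[
 \varphi(x):=f(|x|),\qquad f(t):=(1+t^2/\delta^2)^{-a}.
\]
Then $0<\varphi\le1$, and $f'<0<f''$ on $[\delta,\infty)$. The first three
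derivatives of $\varphi$ are uniformly $O(a)$. Put
$y:=x+\Delta b(x,u)+\sigma(x,u)w$ with $w\sim\nu$. By Taylor's formula and
$\|\nu\|_\Delta\le K$, we can fix $a$ so small that $\varphi(x_0)\ge1-\eps$ and
\begin{equation}\label{eq:flat}
 \E\varphi(y)\ge\varphi(x)-\eps\Delta\qquad\text{for all }x,u,\Delta .
\end{equation}
Choose $R>2\delta$ with $f(R)\le\eps$.

For $2\delta\le|x|\le R$, let $e:=x/|x|$, and choose $n$ with $\sigma(x,u)n=e$ and
$|n|\le C$. The adversary replaces $w$ by $w+\xi n$, where $\xi$ is an independent
scalar. The next state is then $y+\xi e$, and $\E|y-x|\le C\sqrt\Delta$. If $\xi$ is
symmetric, $|\xi|\le\delta$, and $\E\xi^2=k\Delta$, Taylor's formula gives
\[
 \E\varphi(y+\xi e)-\E\varphi(y)\ge
 \tfrac12k\Delta\Bigl(\min_{[\delta,R+\delta]}f''-C\sqrt\Delta\Bigr).
\]
If instead $\xi=-k\Delta$, the gain is at least
$k\Delta(\min_{[\delta,R]}|f'|-C\sqrt\Delta-Ck\Delta)$. Hence, for a large fixed $k$
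and all small $\Delta$, either choice gives
\begin{equation}\label{eq:gain}
 \E\varphi(y+\xi e)\ge\varphi(x)+\rho\Delta .
\end{equation}

One such choice is feasible in each case. In (a), take $\xi=\pm\delta$ with total
probability $k\Delta/\delta^2$, and $\xi=0$ otherwise. The mean is unchanged and the
transport cost is at most $Ck\delta^{r-2}\Delta=:\vartheta_0^r\Delta$. In (b), take
$\xi=\pm\sqrt{k\Delta}$. The mean is unchanged and the cost is
$O(\Delta^{r/2})=o(\Delta)$. In (c), take $\xi=-k\Delta$, at cost
$O(\Delta^r)=o(\Delta)$.

Let $\underline v:=c_1\varphi/\rho$ and $\Dcal:=\Dcal_\Delta(\nu;\eta,\theta)$. Use
\eqref{eq:flat} and $c\ge c_1$ for $|x|\le2\delta$, use \eqref{eq:gain} on the
annulus, and use \eqref{eq:flat} and $\varphi\le\eps$ for $|x|\ge R$. In all three
regions,
\[
 \mathsf B_\Dcal\underline v\ge\underline v-c_1(1+1/\rho)\eps\Delta .
\]
Iteration gives
$v_\Delta[\Dcal]\ge\underline v-c_1(1+1/\rho)\eps/(1-e^{-\rho})$. Evaluate this at
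$x_0$.
\end{proof}

\begin{theorem}[Necessity]\label{thm:no}
Consider a design that is ordinary, or whose order does not lie in $(r_\ell,2]$.
Under the prior of Lemma~\ref{lem:radius}, for every $T\ge1$, every nondegenerate
problem, every $x$, and every $\eps>0$,
\[
 \lim_{\Delta\downarrow0}\PP\bigl\{\mu_\Delta\in\widehat\Dcal,\
 \widehat v_\Delta(x)<\bar c/\rho-\eps\bigr\}=0 .
\]
If the design is valid, then
$\liminf_{\Delta\downarrow0}\PP\{\widehat v_\Delta(x)\ge\bar c/\rho-\eps\}\ge1-\beta$,
however long the record is.
\end{theorem}

\begin{proof}
Fix $K$. If $r\le r_\ell$, let $\vartheta$ be the constant $\vartheta_0$ of
Lemma~\ref{lem:collapse}(a). Otherwise, case (b) or (c) of that lemma applies, and
we let $\vartheta>0$ be arbitrary. For small $\Delta$, the event in the statement
implies that $\|\nu\|_\Delta>K$ or $\theta<\vartheta$. In the second case,
containment gives $W_r(\mu_\Delta,\nu)\le\vartheta\Delta^{1/r}$. The upper limit of
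its probability is thus at most
\[
 \sup_\Delta\PP\{\|\nu\|_\Delta>K\}+F(\vartheta).
\]
By Lemma~\ref{lem:radius}, the second term is zero if $r\le r_\ell$, and otherwise
it tends to zero as $\vartheta\downarrow0$. Let $K\to\infty$.
\end{proof}

\begin{corollary}[Admissible Orders]\label{cor:iff}
A valid and consistent design of order $r$ exists if and only if $r_\ell<r\le2$. No
ordinary design is both valid and consistent.
\end{corollary}

\begin{proof}
Existence follows from Theorem~\ref{thm:yes}. For the converse, take $d=\ell$, $b=0$,
$\sigma=I$, $\rho=1$, and $c(x)=\min\{|x|/R,1\}$. Since
$\E|Z_t|\le Mt+\sqrt{Mt}$, a large $R$ gives $v^*_\Delta(0)\le1/2$ for all $\Delta$
and $Z\in\Zcal_M$. Here $\bar c/\rho=1$, so Theorem~\ref{thm:no} shows that a valid
design in the excluded cases is not consistent.
\end{proof}

\subsection{Optimality among All Confidence Sets}

Take $d=\ell$, $b=0$, $\sigma=I$, and $\rho=1$. Let $\mathcal C$ be the set of
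$1$-Lipschitz costs $c:\R^\ell\to[0,1]$. For $\ell\ge3$, the interval $(r_\ell,2]$
contains orders $r<\ell/2$, and for $\ell\ge5$ one may take $r=2$. For these orders,
Theorem~\ref{thm:yes} gives $\widehat v_\Delta-v_\Delta^*\le CT^{-1/\ell}$ on the
containment event, simultaneously for all $c\in\mathcal C$.

\begin{theorem}\label{thm:rate}
There are $c_*,T_*>0$, depending only on $\ell,M,\beta$, with the following
property. Let $T\ge T_*$ and $\Delta=T/N\le1$. Let $\widehat\Dcal$ be any nonempty
data-dependent set of laws for which the events $\{\mu\in\widehat\Dcal\}$ are
measurable and $\PP_Z\{\mu_\Delta\in\widehat\Dcal\}\ge1-\beta$ for all
$Z\in\Zcal_M$. Then, for some $Z\in\Zcal_M$, with probability at least
$(1-\beta)^2/2$,
\[
 \sup_{c\in\mathcal C}\bigl(v_\Delta[\widehat\Dcal](0)-v_\Delta^*(0)\bigr)
 \ge c_*T^{-1/\ell}.
\]
\end{theorem}

\begin{proof}
Let $n:=\lceil T\rceil$. Choose $z_1,\dots,z_n\in[1,3/2]^\ell$ at mutual distances
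at least $s:=n^{-1/\ell}/4$. Let $\omega$ be uniform on $\{0,1\}^n$, and let
$Z^\omega:=\sum_iz_iP_i$, where the $P_i$ are independent Poisson processes of rate
$\lambda_0\omega_i/n$. For small $\lambda_0\in(0,1]$, these processes belong to
$\Zcal_M$. Draw $\omega'$ from the posterior as in Lemma~\ref{lem:radius}, and put
$I:=\{i:\omega_i=0,\ \omega_i'=1\}$.

The indices belong to $I$ independently, each with probability
$1/(2+2e^{\lambda_0T/n})\ge1/8$. By conditional independence and Jensen's
inequality, $\widehat\Dcal$ contains both $\mu_\Delta^\omega$ and
$\mu_\Delta^{\omega'}$ with probability at least $(1-\beta)^2$. For large $T$, this
happens together with $|I|\ge n/16$ with probability at least $(1-\beta)^2/2$.

On that event, take $c(x):=(s-\min_{i\in I}|x-z_i|)_+$. The process $Z^\omega$ visits
only the origin, points $z_i$ with $i\notin I$, and points with first coordinate at
least $2$. Hence $v_\Delta^*(0)=0$. Under $\omega'$, paths with exactly one jump give
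$\E c(Z_t^{\omega'})\ge s\lambda_0te^{-t}/16$. Therefore
\[
 v_\Delta[\widehat\Dcal](0)\ge v_\Delta[\{\mu_\Delta^{\omega'}\}](0)
 \ge\frac{s\lambda_0}{16}\sum_{k\ge0}k\Delta^2e^{-2k\Delta}\ge c_*T^{-1/\ell}.
\]
The probability bound holds on average over $\omega$, and hence for some $\omega$.
\end{proof}

\section{Modeling Comparisons}\label{sec:compare}

The terms $m\cdot p+\eta|p|$ in \eqref{eq:dual} are those of the affine Hamiltonian
in \cite{GYK}, and $\eta|p|$ is the drift correction of \cite{BEK,FKN,NNPS}. The
remaining term retains the nonparametric ambiguity. Its restriction
$\lambda>\Lambda$ accounts for jumps absent from the record, and it resembles the
growth restriction on the static multiplier in \cite{GK}.

Our necessity theorem concerns confidence sets, which by
Proposition~\ref{prop:contain} are the sets that certify all problems at once. In
static optimization, a smaller radius can suffice for one specified problem
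\cite{Gao}. For ordinary balls of order $r>1$ centered at the empirical law, this
does not restore consistency here.

To see this, take the scalar problem of \cite[Example~7.1]{GYK}, with
$b=u\in[-1,1]$, $\sigma=\rho=1$, and $c(x)=x^2/(1+x^2)$. Let
$\vartheta_\Delta\Delta$ be the radius used when all observed increments are zero.
For a constant $\vartheta<1$, the sampled values converge to the function
$V_\vartheta$ of \cite[Sec.~7.1]{GYK}. It satisfies $V_\vartheta(0)=0$, and
$V_\vartheta\uparrow c$ as $\vartheta\uparrow1$. A Poisson process of small positive
rate produces the zero record with probability greater than $\beta$. Its optimal
cost at $0$ stays positive as $\Delta\downarrow0$, because the controller has speed
at most one. A certificate at $0$ therefore requires
$\liminf\vartheta_\Delta\ge1$. When $Z\equiv0$, this gives
$\liminf\widehat v_\Delta\ge c>V^*$ away from the origin, for every $T$.

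\section{Conclusions}

Wasserstein confidence sets give consistent robust control uniformly in the
sampling step exactly in the range \eqref{eq:window}, with a separate constraint on
the mean. Their continuous-time limit is a transport ball of L\'evy triplets
around the observed drift, covariance, and jumps. We have not obtained a rate in
$\Delta$ for Theorem~\ref{thm:limit}, the optimal rate in $T$ for $\ell\le2$, or a
classification of problem-specific radii beyond the case in
Section~\ref{sec:compare}.

\end{document}
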